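# The price of unknown normalizing constants in Bayesian quickest change detection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A self-normalizing Shiryaev algorithm is proposed for unnormalized and score-based models. It uses no sampler and keeps the false alarm guarantee of the Hyvärinen score-based Shiryaev algorithm for every level $\alpha$ and prior parameter $\rho$. Under mild conditions, it is first-order optimal among all rules with that guarantee, whether $\rho$ is fixed or vanishes with $\alpha$. For rare changes, we determine with a sharp constant how far the best such rule is from the exact Bayes optimum for known densities. This gap vanishes if and only if $\rho|\log\rho|\log^2\alpha\to0$.

**KEYWORDS** E-values; Hyvärinen score; renewal theory; Shiryaev algorithm; unnormalized models

## 1. INTRODUCTION

When the pre- and post-change densities are known and the change point is geometric with parameter $\rho$, the rule of Shiryaev (1963) minimizes the average detection delay for a given probability of false alarm $\alpha$. Its delay is governed by the Kullback-Leibler divergence $I$.

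This rule cannot be run if the normalizing constants are unknown. Banerjee and Tarokh (2024) therefore replaced the log-likelihood ratio by a multiple $\lambda$ of a Hyvärinen score difference. Their main theorem gives the first-order delay $|\log\alpha|/(\lambda\mathbb D_F+|\log(1-\rho)|)$, where $\mathbb D_F$ is the Fisher divergence. It holds for small $\rho$ and a change at time one. It comes with no lower bound, and the denominator can be an arbitrarily small fraction of $I$.

We construct one algorithm that has the same false alarm guarantee and improves this theorem in three ways. Let $L=\log(1/(\alpha\rho))$.

1. For every $\rho$ and every change point, its delay obeys a bound with a strictly larger denominator.
2. Its average delay is first-order optimal among rules with that guarantee, for every limit of $\rho L$ in $[0,\infty]$ (Theorem 6.3).
3. If $(\alpha+\rho)L\to0$ and the chi-square divergence $\chi^2$ is finite, its average delay exceeds Shiryaev's exact optimum by at most
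$$(1+o(1))\,\frac{\chi^2}{2I^3}\,\rho L^2\log\frac1{\rho L}+o(1).$$
A matching lower bound holds when the calibration of $\lambda$ has any slack (Theorem 7.4).

Section 2 gives the background, and Section 3 reviews the score-based Shiryaev algorithm. The new algorithm is defined in Section 4. Its false alarms are analyzed in Section 5 and its delay in Sections 6 and 7. Section 8 contains a Gaussian example.

## 2. BACKGROUND AND MOTIVATION

The observations $X_n\in\mathbb R^d$ are independent, with density $f_0$ for $n<\nu$ and $f_1\ne f_0$ for $n\ge\nu$. The prior is $\pi_k=\rho(1-\rho)^{k-1}$. We write $\mathsf P_k$ for the law given $\nu=k$, and $\mathsf P^\pi=\sum_k\pi_k\mathsf P_k$. Put
$$\Lambda=\frac{f_1}{f_0},\quad I=D(f_1\|f_0),\quad \chi^2=\mathsf E_\infty(\Lambda-1)^2,\quad\delta=|\log(1-\rho)|.$$
Stopping times may be randomized and may equal $0$ or $\infty$. Define
$$\mathrm{PFA}(\tau)=\mathsf P^\pi(\tau<\nu)=\mathsf E_\infty(1-\rho)^\tau,$$
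$$\mathrm{ADD}_k(\tau)=\mathsf E_k(\tau-k+1)^+,\qquad \mathrm{ADD}(\tau)=\sum_k\pi_k\mathrm{ADD}_k(\tau).$$
The oracle delay is $V_{\rm or}(\alpha)=\inf\{\mathrm{ADD}(\tau):\mathrm{PFA}(\tau)\le\alpha\}$.

The posterior odds of a change satisfy $R_n=(R_{n-1}+\rho)\Lambda(X_n)/(1-\rho)$, with $R_0=0$. Shiryaev's theorem states that $\tau_A=\min\{n:R_n\ge A\}$ minimizes ADD among all rules with $\mathrm{PFA}(\tau)\le\mathrm{PFA}(\tau_A)$ (Shiryaev 1963; Tartakovsky and Veeravalli 2005).

When $\Lambda$ is unavailable, three approaches have been studied.

1. *Score-based tests.* The score-based CUSUM algorithm (Wu et al. 2024) has been extended with matrix weights (Moushegian, Banerjee, and Tarokh 2025) and with scores integrated over noise levels (Adibi et al. 2026). The delays depend on a multiplier and on a divergence that in general differs from $I$.
2. *Simulation-based tests.* Adibi et al. (2025) approach the first-order minimax delay as the number of simulated estimates of the normalizing constants grows. Dombowsky, Engelhardt, and Ramdas (2026) normalize a likelihood ratio with exchangeable Markov chain draws. Their test is exactly valid, and its efficiency depends on mixing.
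3. *Tests that learn from the stream.* These include conformal e-testing (Vovk, Nouretdinov, and Gammerman 2025). The closest results to ours are those of Bhattacharyya and Ramdas (2026) and Saha and Ramdas (2026). Under non-Bayesian criteria, they obtain first-order Kullback-Leibler delays for late changes and impossibility results for early ones.

The case $\rho L\to0$ of Theorem 6.3 is a Bayesian counterpart of those late-change results. To our knowledge, the optimal delay for the other limits of $\rho L$ and the expansion in Theorem 7.4 are new.

We use a function $r$ proportional to $\Lambda$. In an unnormalized model, $r=\tilde f_1/\tilde f_0$. In a score-based model, it is given by the one-dimensional integral
$$\log r(x)=\int_0^1x^\top(\nabla\log f_1-\nabla\log f_0)(sx)\,ds.$$
Throughout, $I<\infty$, and the densities are positive, twice continuously differentiable, and satisfy the regularity conditions of Hyvärinen (2005).

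## 3. HYVÄRINEN SCORE-BASED SHIRYAEV ALGORITHM

Let $\mathcal S_H(x,f)=\frac12\|\nabla_x\log f(x)\|^2+\Delta_x\log f(x)$ and $U=\mathcal S_H(\cdot,f_0)-\mathcal S_H(\cdot,f_1)$. Then $\mathsf E_1U=\mathbb D_F:=\mathbb D_F(f_1\|f_0)>0$. As in Banerjee and Tarokh (2024), we assume $\mathrm{Var}_1U<\infty$.

Those authors choose $\lambda$ with $\mathsf E_\infty e^{\lambda U}=1-\rho$ and substitute $e^{\lambda U}$ for $\Lambda$ in $R_n$. For small fixed $\rho$, their Theorems 5.1 and 6.1 show that the resulting rule satisfies
$$\mathrm{PFA}(\tau_{ss})\le\alpha,\qquad \mathsf E_1\tau_{ss}\sim\frac{|\log\alpha|}{\lambda\mathbb D_F+\delta}\quad(\alpha\to0).\tag{3.1}$$

We assume only that fixed numbers $\lambda>0$ and $c\ge0$ are given such that
$$Z=\lambda U+c\quad\text{satisfies}\quad \mathsf E_\infty e^{Z}\le1.\tag{3.2}$$
Their calibration is the case $c=\delta$. Put $\mu_Z=\mathsf E_1Z=\lambda\mathbb D_F+c$.

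The false alarm bound in (3.1) uses no property of $f_0$ other than (3.2), which is why it needs no normalizing constant. We formalize this guarantee. Let $\mathcal Q$ be the set of densities $q$ with $\int qe^Z\le1$, and let $\mathsf E_q$ refer to i.i.d. observations from $q$. Define
$$\mathcal C_\alpha=\{\tau:\mathsf E_q(1-\rho)^\tau\le\alpha\text{ for all }q\in\mathcal Q\},\qquad V_{\rm cal}(\alpha)=\inf_{\tau\in\mathcal C_\alpha}\mathrm{ADD}(\tau).$$
The score-based Shiryaev, Shiryaev-Roberts and CUSUM rules belong to this class for their respective choices of $Z$. Clearly $V_{\rm cal}\ge V_{\rm or}$.

## 4. SELF-NORMALIZING SHIRYAEV ALGORITHM

Let $\ell=\lceil L^{1/4}\rceil+1$. The algorithm stops at
$$\tau^*=\min(\tau_H,\tau_G,\tau_B).$$
The three components are designed for early, intermediate and late changes. They use only $\alpha$, $\rho$, and the values $Z(X_n)$ and $r(X_n)$.

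**The Hyvärinen rule.** Let $S^H_0=0$ and
$$S^H_n=\frac{S^H_{n-1}+\rho}{1-\rho}e^{Z(X_n)},\qquad\tau_H=\min\{n:S_n^H\ge2\ell/\alpha\}.$$

**The two-sample rule.** Let $(z_j,w_j)_{j\ge1}$ enumerate the rational points of $(0,\infty)\times[0,1)$, and put $\psi_w=1-w+we^Z$. For $k\le n$, let $u=n-k+1$, $\theta=u/n$, and
$$G^j_{k,n}=\prod_{i=k}^nz_jr(X_i)\ \prod_{i=1}^n\frac{\psi_{w_j}(X_i)}{1-\theta+\theta z_jr(X_i)}.$$
This is a two-sample e-variable of the kind introduced by Turner, Ly, and Grünwald (2024), with the extra factors $\psi_{w_j}$. Let $\tau_G$ be the first $n$ at which
$$\rho(1-\rho)^{-u}G^j_{k,n}\ge2\ell^7/\alpha\quad\text{for some } j\le\ell\text{ and some } k \text{ with } u\le\ell^5.\tag{4.1}$$

**The block rule.** A *factor of size $M$* for an observation $X$ is
$$\varphi=\frac{M\,r(X)}{r(X)+r(Y_1)+\dots+r(Y_{M-1})},\qquad \xi=\log\varphi,$$
where the $Y_i$ are reference observations. This is the soft-rank e-variable of Wang and Ramdas (2022), also used by Dombowsky, Engelhardt, and Ramdas (2026). By symmetry, $\varphi$ has mean one whenever its $M$ arguments are i.i.d. We take the references from the past of the stream.

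For each multiple $m$ of $\ell$ with $m\ge4\ell^4$, we run a test for a change in the block $\{m+1,\dots,m+\ell\}$. Put
$$M_0=\lfloor m/(4\ell^4)\rfloor,\qquad \varepsilon_m=\ell^{-1/3}+M_0^{-1/2},\qquad\alpha'=(1-1/\ell)\alpha.$$
Within one test, different factors use disjoint sets of observations. Stages 1 and 3 use $3\ell+\ell^3$ fixed sets among the first $m/\ell$ observations. These sets fit because $(3\ell+\ell^3)M_0\le m/\ell$. Stage 2 takes its references from the next $m-m/\ell$ observations.

1. *Start.* Form factors $\varphi_n$ of size $M_0$ for $X_n$, $m<n\le m+2\ell$. Set
$$S_{m+2\ell}=\rho\sum_{k=m+1}^{m+\ell}\ \prod_{n=k}^{m+2\ell}\frac{\varphi_n}{1-\rho},\qquad \hat I=\max\Big\{\frac1\ell,\ \frac1\ell\sum_{n=m+\ell+1}^{m+2\ell}\xi_n\Big\}.$$
2. *Accumulate.* Let $N=\lceil(1+\varepsilon_m)L/\hat I\rceil$ and $M=1+\lfloor(m-m/\ell)/N\rfloor$. For at most $N$ steps, update $S_n=S_{n-1}\varphi_n/(1-\rho)$ with factors of size $M$. Let $\sigma$ be the first $n\ge m+2\ell$ with $\alpha'S_n>1/\ell$. If there is none, set $\sigma=\infty$ and abandon the test.
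3. *Finish.* Let $p=\alpha'S_\sigma$ and $J=\lfloor p(\ell^2+1)\rfloor$. Using past observations alone, form $\ell^2$ walks of $\ell$ steps, each step being a log-factor of size $M_0$. Let $H_1,\dots,H_{\ell^2}$ be their maxima over times $1,\dots,\ell$. Let $h$ be the $J$th largest of these, with $h=-\infty$ if $J>\ell^2$. Using factors of size $M_0$, raise an alarm at the first time $\sigma+j$, $1\le j\le\ell$, with $\xi_{\sigma+1}+\dots+\xi_{\sigma+j}>h$.

Let $\tau_B$ be the earliest alarm among these tests. Stage 3 is a Monte Carlo test in the sense of Dwass (1957). It recovers the false alarm probability that a threshold rule loses through overshoot. Fischer and Ramdas (2026) address that loss by a different method.

## 5. FALSE ALARM ANALYSIS OF THE SELF-NORMALIZING ALGORITHM

**Theorem 5.1.** *For all $\alpha,\rho\in(0,1)$, we have $\tau^*\in\mathcal C_\alpha$. This remains true if $r$ is replaced by any positive measurable function.*

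*Proof.* Fix $q\in\mathcal Q$. The process $(1-\rho)^n(1+S^H_n)$ is a nonnegative supermartingale starting at one. Hence $\mathsf E_q(1-\rho)^{\tau_H}\le\alpha/(2\ell)$.

Next, $\mathsf E_qG^j_{k,n}=a^{k-1}b^u$, where
$$a=\mathsf E_q\frac{\psi_{w_j}}{1-\theta+\theta z_jr},\qquad b=\mathsf E_q\frac{z_jr\,\psi_{w_j}}{1-\theta+\theta z_jr},$$
and $a$ is omitted if $k=1$. Since $(1-\theta)a+\theta b=\mathsf E_q\psi_{w_j}\le1$, the arithmetic-geometric mean inequality gives $\mathsf E_qG^j_{k,n}\le1$. By Markov's inequality, each triple $(k,u,j)$ contributes at most $\pi_k\alpha/(2\ell^7)$ to $\mathsf E_q(1-\rho)^{\tau_G}$. The total is at most $\alpha/(2\ell)$.

Now fix one block test, with alarm time $\tau_m$. Its factors use disjoint observations, and $N$ and $M$ depend only on Stage 1. Thus $(1-\rho)^nS_n$ is a martingale in the filtration of these factors, with mean $\sum_{k=m+1}^{m+\ell}\pi_k$.

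Given the factors up to time $\sigma$, the maximum of the monitored walk in Stage 3 and $H_1,\dots,H_{\ell^2}$ are i.i.d. The conditional probability of an alarm is therefore at most $J/(\ell^2+1)\le p$. Optional stopping gives
$$\mathsf E_q(1-\rho)^{\tau_m}\le\alpha'\,\mathsf E_q[(1-\rho)^\sigma S_\sigma;\ \sigma<\infty]\le\alpha'\sum_{k=m+1}^{m+\ell}\pi_k.$$
Summing over the blocks and the three rules gives $\mathsf E_q(1-\rho)^{\tau^*}\le\alpha/\ell+\alpha'=\alpha$. □

## 6. FIRST-ORDER DELAY ANALYSIS OF THE SELF-NORMALIZING ALGORITHM

We begin with a change-of-measure bound.

**Lemma 6.1.** *Let $\tau\in\mathcal C_\alpha$, and let $q\in\mathcal Q$ be positive with $D(f_0\|q)$ and $D(f_1\|q)$ finite. Then*
$$\big(D(f_1\|q)+\delta\big)\mathrm{ADD}_k(\tau)\ge|\log\alpha|-(k-1)\big(D(f_0\|q)+\delta\big).$$

*Proof.* We may assume $\mathrm{ADD}_k(\tau)<\infty$. Let $\tau'=\max(\tau,k-1)$, and let $Y$ be the likelihood ratio of the i.i.d. law $q$ to $\mathsf P_k$ at time $\tau'$. Then $\mathsf E_k[Y(1-\rho)^{\tau'}]\le\alpha$. Take logarithms, and apply Jensen's inequality and Wald's identity. □

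Let $K(f)=\inf_{q\in\mathcal Q}D(f\|q)$. Jensen's inequality and $f_0\in\mathcal Q$ give $\mu_Z\le K(f_1)\le I$. The next lemma is one direction of a duality due to Honda and Takemura (2015). We prove it under our assumptions.

**Lemma 6.2.** *If $Z$ is unbounded below and $\int fZ^+<\infty$, then $K(f)\le\sup_{0\le w<1}\int f\log\psi_w$.*

*Proof.* Let $g(w)=\int f\log\psi_w$. For $0<w<1$,
$$\int f/\psi_w=1-wg'(w),\qquad\int fe^Z/\psi_w=1+(1-w)g'(w).$$
If $g'(w)=0$ for some $w$, take $q=f/\psi_w$. If $g'<0$ throughout, letting $w\downarrow0$ shows that $f\in\mathcal Q$.

If $g'>0$ throughout, letting $w\uparrow1$ gives $\int fe^{-Z}\le1$. Complete $(1-\epsilon)fe^{-Z}$ to a density $q$ by adding mass on $\{e^Z<\epsilon\}$. Then $q\in\mathcal Q$ and $D(f\|q)\le\int fZ-\log(1-\epsilon)$. This suffices because $g(w)\ge w\int fZ$. □

Let $\alpha\to0$, with $\delta\to\delta_0<\infty$ and $\rho L\to t\in[0,\infty]$. A fixed $\rho$ corresponds to $t=\infty$, and $\delta_0=0$ whenever $t<\infty$. For $0\le x<\infty$, define
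$$F(x,y)=\inf_{q\in\mathcal Q}\{xD(f_0\|q)+yD(f_1\|q)\}.$$
As a function of $y$, this is concave, strictly increasing, and between $yK(f_1)$ and $yI$. Let $y(x)$ be the root of $F(x,y)+\delta_0y=1$, and let $y(\infty)=1/I$. Put
$$\Gamma=\begin{cases}1/I,&t=0,\\ \int_0^\infty y(x)\,te^{-tx}\,dx,&0<t<\infty,\\ 1/(K(f_1)+\delta_0),&t=\infty.\end{cases}$$

**Theorem 6.3.**

(1) *For all $\alpha,\rho\in(0,1)$ and $k\ge1$,*
$$\mathrm{ADD}_k(\tau^*)\le\frac{L+\log2\ell}{\lambda\mathbb D_F+c+\delta}+1+\frac{\mathrm{Var}_1Z}{(\mu_Z+\delta)^2}.$$

(2) *If $t=0$, then $\mathrm{ADD}(\tau^*)\sim V_{\rm cal}(\alpha)\sim V_{\rm or}(\alpha)\sim L/I$.*

(3) *If $t>0$ and $Z$ is unbounded below, then $\mathrm{ADD}(\tau^*)\sim V_{\rm cal}(\alpha)\sim\Gamma L$.*

In the setting of (3.1), part (1) already gives the denominator $\lambda\mathbb D_F+2\delta$, for every change point.

*Proof.* Let $T_H$ be the first $j$ at which $\sum_{i=k}^{k+j-1}(Z(X_i)+\delta)$ exceeds $L+\log2\ell$. Then $(\tau^*-k+1)^+\le T_H$. The mean overshoot is at most the second moment of a step divided by its mean (Lorden 1970). Wald's identity now gives (1).

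For steps with positive mean and finite variance, the passage time over $b$ has second moment $O(b^2)$ (Gut 2009, Chapter 3). Hence, for any event $E$ and uniformly in $k$ and $\rho$,
$$\mathsf E_k[(\tau^*-k+1)^+;E]\le CL\,\mathsf P_k(E)^{1/2}.\tag{6.1}$$
Here and below, $C$ denotes constants that depend only on $f_0$, $f_1$ and $Z$.

*Upper bounds.* Let $k/L\to x$, where $x=\infty$ if $t=0$, $0<x<\infty$ if $0<t<\infty$, and $x=0$ if $t=\infty$. Fix $y>y(x)$, and take $u=\lfloor yL\rfloor$ and $n=k-1+u$. Write $z_jr=s\Lambda$ and $w_j=w$.

Suppose first that $x<\infty$, so that $\theta\to\theta_0=y/(x+y)$. The law of large numbers gives
$$\frac{\log G^j_{k,n}}L\ge x\,\mathsf E_\infty\log\frac{\psi_w}{1-\theta_0+\theta_0s\Lambda}+y\,\mathsf E_1\log\frac{s\Lambda\psi_w}{1-\theta_0+\theta_0s\Lambda}-o_P(1).\tag{6.2}$$
Indeed, the post-change summands are dominated by $|\log\psi_w|+|\log s\Lambda|$. If $x>0$, the pre-change summands are dominated by $|\log\psi_w|+\log(1+s\Lambda)$ plus a constant. If $x=0$, there are $o(L)$ of them, each at least $\log(1-w)-\log(1+s\Lambda)$, and the first term of (6.2) is absent.

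The limit in (6.2) is continuous in $(s,w)$. Let $\bar f=(1-\theta_0)f_0+\theta_0f_1$. At $s=1$ the limit equals
$$xD(f_0\|\bar f)+yD(f_1\|\bar f)+(x+y)\int\bar f\log\psi_w.$$
Replacing the last integral by $D(\bar f\|q)$ gives exactly $xD(f_0\|q)+yD(f_1\|q)$. By Lemma 6.2, the supremum of the limit over $j$ is thus at least $F(x,y)>1-\delta_0y$.

Suppose next that $x=\infty$, and take $w=0$. Then $\theta\to0$, $\theta(k-1)\sim u$, and
$$\log G^j_{k,n}\ge\sum_{i=k}^n\log\frac{s\Lambda(X_i)}{1+\theta s\Lambda(X_i)}-\theta\sum_{i<k}(s\Lambda(X_i)-1)=yL\,(I+\log s-s+1+o_P(1)).$$
The limiting coefficient of $L$ exceeds one for $s$ near one.

In both cases, some fixed $j$ satisfies (4.1) with probability tending to one. By (6.1), $\limsup\mathrm{ADD}_k(\tau^*)/L\le y(x)$.

The variable $\nu/L$ converges in law on $[0,\infty]$ to a standard exponential variable divided by $t$. Also, $\mathrm{ADD}_k(\tau^*)/L$ is bounded by (1). Skorokhod representation and the reverse Fatou lemma give $\limsup\mathrm{ADD}(\tau^*)/L\le\Gamma$.

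*Lower bound for $t>0$.* Here $|\log\alpha|\sim L$, and $k\delta=o(L)$ along the sequences above. For $y<y(x)$, choose $q\in\mathcal Q$ with
$$xD(f_0\|q)+y(D(f_1\|q)+\delta_0)<1.$$
Mixing $q$ with a small multiple of $f_0$ preserves this inequality and makes Lemma 6.1 applicable. So $\liminf\mathrm{ADD}_k(\tau)/L\ge y(x)$, uniformly over $\mathcal C_\alpha$. Fatou's lemma completes the proof of (3).

*Lower bound for $t=0$.* We follow the argument of Lai (1998). Let $\mathrm{PFA}(\tau)\le\alpha$ and $n=\lfloor(1-2\epsilon)L/I\rfloor$. A change of measure gives
$$\mathsf P_k(k\le\tau<k+n)\le e^{(1-\epsilon)L}\mathsf P_\infty(k\le\tau<k+n)+\mathsf P_1\Big(\max_{j\le n}\sum_{i\le j}\log\Lambda(X_i)>(1-\epsilon)L\Big).$$
The last term tends to zero by the strong law. Moreover,
$$\sum_k\pi_k\mathsf P_\infty(k\le\tau<k+n)\le n\rho\,\mathsf E_\infty(1-\rho)^{\tau-n}\le ne^{n\delta-L}.$$
Thus $\mathsf P^\pi(\tau<\nu+n)\to0$ and $V_{\rm or}(\alpha)\ge(1-o(1))n$. This proves (2). □

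## 7. HIGHER-ORDER DELAY ANALYSIS OF THE SELF-NORMALIZING ALGORITHM

In this section we assume
$$\chi^2<\infty,\qquad\alpha,\rho\to0,\qquad(\alpha+\rho)L\to0,\tag{7.1}$$
and put $\mu=I+\delta$.

Let $\mathcal G$ be the law of $\log\Lambda$ under $f_1$. Its support is a nondegenerate interval, so it is nonarithmetic. By the renewal theorem (Woodroofe 1982), the overshoot of a $\mathcal G$-walk over a high level converges in law to a variable $O$ with a continuous distribution. Define
$$\eta=\log\Big(1+\sum_{j\ge1}\prod_{i\le j}\Lambda(Y_i)+\sum_{j\ge1}\prod_{i\le j}\Lambda(Y_i')^{-1}\Big),\tag{7.2}$$
where $Y_i\sim f_0$ and $Y'_i\sim f_1$ are independent, and put
$$\zeta=\mathsf Ee^{-O},\qquad\kappa=\mathsf EO,\qquad C_0=\log\zeta+\kappa-\mathsf E\eta.$$
These constants are classical in Shiryaev-Roberts theory (Tartakovsky, Pollak, and Polunchenko 2012).

Call a sequence of laws *regular* if it converges weakly to $\mathcal G$ and the integrals of $e^{|x|}$ are bounded. Shifting by $\delta\to0$ preserves regularity. Along a regular sequence, a step $\xi$ satisfies
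$$\mathsf Ee^{-\xi/2}\to\int\sqrt{f_0f_1}<1.\tag{7.3}$$

**Lemma 7.1.** *Let $\mathcal G_M$ be the law of a log-factor of size $M$ with $X\sim f_1$ and references from $f_0$, and let $I_M$ be its mean. Let $\tilde{\mathcal G}_M(dx)=e^x\mathsf P_\infty(\xi\in dx)$. As $M\to\infty$, both sequences are regular, and*
$$I-I_M=\frac{\chi^2+o(1)}{2M}.$$

*Proof.* Let all $M$ arguments have density $f_0$, and let $\bar\Lambda$ be the average of $\Lambda$ over them. Then $\varphi=\Lambda(X)/\bar\Lambda\le M$ and $\mathsf E_\infty[\varphi\mid\bar\Lambda]=1$. By Chebyshev's inequality,
$$\mathsf E_\infty\varphi^2\le4\mathsf E_\infty\Lambda^2+M\,\mathsf P_\infty(\bar\Lambda<\tfrac12)\le4+8\chi^2.$$
The integrals of $e^x$ under the two laws are $\mathsf E_\infty[\Lambda(X)\varphi]$ and $\mathsf E_\infty\varphi^2$, so they are bounded. Both integrals of $e^{-x}$ equal one. Weak convergence follows from this bound and from $\bar\Lambda\to1$ in probability.

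By symmetry, $I-I_M=\mathsf E_\infty[\bar\Lambda\log\bar\Lambda-\bar\Lambda+1]$. The integrand lies in $[0,(\bar\Lambda-1)^2]$ and is asymptotic to $(\bar\Lambda-1)^2/2$ near one. The variables $M(\bar\Lambda-1)^2$ converge in law and have the same mean $\chi^2$ as their limit, so they are uniformly integrable. The expansion follows. □

For a walk $W_j$, let $T_b=\min\{j\ge1:W_j>b\}$ and $O_b=W_{T_b}-b$.

**Lemma 7.2.** *Far enough along a regular sequence of step laws:*

(1) *$\mathsf P(|W_j-\mathsf EW_j|>jx)\le2e^{-jx^2/C}$ for $0\le x\le1$.*

(2) *$\mathsf P(O_b>x)\le Ce^{-x}$ for $b,x\ge0$.*

(3) *If $b\to\infty$ along the sequence, then $O_b\to O$ in law and $\mathsf EO_b\to\kappa$.*

*Proof.* Part (1) is Bernstein's inequality.

By (7.3), the expected number of visits to any unit interval is at most $\sum_{j\ge0}\mathsf P(W_j\le1)\le C$. Summing over the unit interval from which the walk crosses $b$ gives $\mathsf P(O_b>x)\le C\sum_{i\ge0}\mathsf P(\xi>x+i)$. This proves (2).

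For (3), fix $a>0$ and stop the walk at $T_{b-a}$. The remaining distance to $b$ is tight, and it lies in $[a/2,a]$ with probability at least $1-Ce^{-a/2}$. Along a subsequence, realize this distance and the later steps so that they converge almost surely, to a level $B$ and an independent $\mathcal G$-walk. If $B>0$ and the limiting walk never equals $B$, the overshoots converge. As $a\to\infty$, Blackwell's theorem shows that the exceptional probability tends to zero, and the limiting overshoot tends in law to $O$. This proves convergence in law. The means converge by (2). □

The next lemma is a version of the classical expansion for Shiryaev's rule (Tartakovsky and Veeravalli 2005) in which $\rho$ varies with $\alpha$.

**Lemma 7.3.** *Under (7.1), $V_{\rm or}(\alpha)=(L+C_0)/\mu+o(1)$.*

*Proof.* Let $A$ be a fixed multiple of $1/\alpha$, and let $b=\log(A/\rho)$. Put $W_j=\sum_{i=\nu}^{\nu+j-1}(\log\Lambda(X_i)+\delta)$. Then
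$$\log\frac{R_{\nu-1+j}}\rho=W_j+\eta_j,\qquad\eta_j=\log\Big(1+\frac{R_{\nu-1}}\rho+\sum_{i=1}^{j-1}e^{-W_i}\Big).$$
Expand $R_{\nu-1}/\rho$ as a sum of products. Since $\int\sqrt{f_0f_1}<1$, the square roots of the terms in both sums have geometrically decreasing means, uniformly for small $\rho$. So the tails of the sums are uniformly small in probability, and $\mathsf E^\pi e^{\eta_\infty/2}\le C$. Since $\nu\to\infty$ in probability, $\mathsf E^\pi\eta_\infty\to\mathsf E\eta$.

Let $T=\min\{j\ge1:W_j+\eta_j\ge b\}$ and $\hat O=W_T+\eta_T-b$. Then $T\le T_b$ and $\hat O\le O_b+\eta_\infty$, so $\hat O$ is uniformly integrable.

Fix $\epsilon>0$, and let $j_0=\lfloor\sqrt b\rfloor$. With probability tending to one, $T>j_0$ and $\eta_\infty-\eta_{j_0}<\epsilon$. Let $O'$ be the overshoot of $W$ over $b-\eta_{j_0}-\epsilon$ after time $j_0$. It converges in law to $O$ by Lemma 7.2. If also $O'>\epsilon$, this passage occurs at time $T$, and $|\hat O-O'|\le\epsilon$. Hence $\hat O\to O$ in law, and Wald's identity gives
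$$\mu\,\mathsf E^\pi T=b+\kappa-\mathsf E\eta+o(1).$$

On $\{\tau_A\ge\nu\}$ the delay equals $T$. Also $\mathrm{PFA}(\tau_A)=\mathsf E^\pi(1+R_{\tau_A})^{-1}\le1/A$, so
$$\mathsf E^\pi[T;\tau_A<\nu]\le\mathsf ET_b/A=O(\alpha L)=o(1).$$
Thus $\mathrm{ADD}(\tau_A)=\mathsf E^\pi T+o(1)$. Bounded convergence gives $A\,\mathrm{PFA}(\tau_A)\to\zeta$. Apply Shiryaev's theorem with $A=\zeta e^{\pm\epsilon}/\alpha$, and let $\epsilon\to0$. □

We can now state the main result. Let
$$\Delta=\frac{\chi^2}{2I^3}\,\rho L^2\log\frac1{\rho L}.$$

**Theorem 7.4.** *Assume (7.1).*

(1) *The self-normalizing algorithm satisfies*
$$\mathrm{ADD}(\tau^*)\le V_{\rm or}(\alpha)+(1+o(1))\Delta+o(1).$$

(2) *If $\mathsf E_\infty e^Z<1$, then*
$$V_{\rm cal}(\alpha)\ge V_{\rm or}(\alpha)+(1-o(1))\Delta-o(1).$$

(3) *If $\rho|\log\rho|\log^2\alpha\to0$, then $\mathrm{ADD}(\tau^*)-V_{\rm or}(\alpha)\to0$. When $\mathsf E_\infty e^Z<1$, this condition is also necessary for any rule in $\mathcal C_\alpha$ to have a vanishing gap.*

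*Proof.* Let $\omega=(\log(1/(\rho L)))^{1/2}$, which tends to infinity.

**Part (1).** Fix a block with $m\ge\omega L$ and a change point $k$ in it. Then $M_0\to\infty$ and $\varepsilon_m\to0$. The estimates below hold along every sequence of such pairs $(m,k)$, so they are uniform. Call a probability *negligible* if it is smaller than every power of $1/L$. By (6.1), events of negligible probability contribute $o(1)$ to the delay.

*Stage 1.* This stage contains $u=m+2\ell-k+1$ post-change observations. Write
$$s:=\log\frac{S_{m+2\ell}}\rho=\sum_{n=k}^{m+2\ell}(\xi_n+\delta)+\eta^{(k)}.$$
Here $\eta^{(k)}\ge0$ has the form (7.2), with $\Lambda$ replaced by $\varphi e^\delta$ and the two sums cut at $k-m-1$ and $m+\ell-k$ terms. Applying (7.3) to $\tilde{\mathcal G}_{M_0}$ and $\mathcal G_{M_0}$ gives $\mathsf E_ke^{\eta^{(k)}/2}\le C$, as in Lemma 7.3. In the same way, $\mathsf E_k\eta^{(k)}\to\mathsf E\eta$ if $k$ is at least $\sqrt\ell$ from both ends of its block. By Lemma 7.1,
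$$\mu u-\mathsf E_ks=O(\ell L/m)-\mathsf E_k\eta^{(k)}.\tag{7.4}$$

We have $I-I_{M_0}=O(\varepsilon_m^2)$ and $\ell\varepsilon_m^2\ge\ell^{1/3}$. By Lemma 7.2(1) and the moment bound on $\eta^{(k)}$, the event
$$E=\{|\hat I-I|\le\varepsilon_mI/4,\ |s|\le\ell^2\}$$
fails with negligible probability. Also $\mathsf E_ks^2=O(\ell^2)$.

We now condition on an outcome of Stage 1 in $E$, and write $\mathsf P'$ and $\mathsf E'$. For the analysis only, extend the walks of Stages 2 and 3 indefinitely with independent steps.

*Stage 2.* On $E$, we have $N\sim L/I$ and $M\sim mI/L$. Thus $I-I_M=O(\varepsilon_m^2)$ and $NI_M\ge(1+\varepsilon_m/2)L$.

The walk with steps $\xi_n+\delta$ must exceed the level $L-\log(\ell-1)-s=L+O(\sqrt L)$. Let $T^{(2)}$ be its passage time. By Lemma 7.2(1), $\mathsf P'(T^{(2)}>N)$ is negligible. The overshoot equals $\log(\ell p)$, which has a uniform exponential tail by Lemma 7.2(2). Wald's identity gives
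$$(I_M+\delta)\mathsf E'T^{(2)}=L-s+\mathsf E'\log p+o(1).$$
In particular, $\mathsf E'T^{(2)}\sim L/I$. By Lemma 7.1,
$$\mu\,\mathsf E'T^{(2)}=L-s+\mathsf E'\log p+(1+o(1))\frac{\chi^2L^2}{2I^2m}+o(1).\tag{7.5}$$

*Stage 3.* Changing the step law to $\tilde{\mathcal G}_{M_0}$ gives, for $x\ge0$,
$$\mathsf P'(H_1>x)=e^{-x}\,\tilde{\mathsf E}[e^{-O_x};T_x\le\ell].$$
This is at most $e^{-x}$. By Lemma 7.2, it equals $(\zeta+o(1))e^{-x}$ when $x=\log\ell+O(1)$.

Condition on $p$ with $\ell p$ bounded. The number of maxima $H_i$ above $\log(\zeta/p)\pm\epsilon$ is binomial with mean $(e^{\mp\epsilon}+o(1))J$, and $J\ge\ell\to\infty$. Since $\ell p$ is tight, Chebyshev's inequality shows that $h+\log p\to\log\zeta$ in probability.

Markov's inequality gives
$$\mathsf P'(h>x\mid p)\le\ell^2e^{-x}/J\le2e^{-x}/p,\qquad x\ge0.\tag{7.6}$$
Hence $\mathsf P'(h^++\log p>x)\le2e^{-x}+\mathsf P'(\log p>x)\le Ce^{-x}$. It follows that $\mathsf E'[h^++\log p]\le\log\zeta+o(1)$.

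Let $T^{(3)}$ be the passage time of the monitored walk over $h^+$. By (7.6) with $x=\ell I/2$ and Lemma 7.2(1), $\mathsf P'(T^{(3)}>\ell)$ is negligible. Since $h\to\infty$ in probability, Wald's identity and Lemma 7.2 give
$$I_{M_0}\mathsf E'T^{(3)}=\mathsf E'h^++\kappa+o(1)=O(\log\ell).$$
As $\mu-I_{M_0}=O(\rho+L/m)$, we obtain
$$\mu\,\mathsf E'T^{(3)}\le-\mathsf E'\log p+\log\zeta+\kappa+o(1+L^2/m).\tag{7.7}$$

*Averaging.* Outside an event of negligible probability, the delay is at most $u+T^{(2)}+T^{(3)}$. The terms in $\log p$ cancel between (7.5) and (7.7). Averaging over Stage 1 and using (7.4) yields
$$\mu\,\mathrm{ADD}_k(\tau^*)\le L+\log\zeta+\kappa-\mathsf E_k\eta^{(k)}+(1+o(1))\frac{\chi^2L^2}{2I^2k}+o(1).$$
Change points within $\sqrt\ell$ of the end of a block have prior mass $o(1)$. Those with $m<\omega L$ have mass $O(\rho\omega L)$ and delay $O(L)$, so they contribute $o(\Delta)$. Finally,
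$$\sum_{k>L}\frac{\pi_k}k\le\rho\Big(\log\frac1{\rho L}+2\Big).$$
Together with Lemma 7.3, this proves (1).

**Part (2).** We argue along subsequences. If $\Delta\to0$, the claim follows from $V_{\rm cal}\ge V_{\rm or}$. So assume that $\Delta$ is bounded away from zero. Then $|\log\rho|=O(\log L)$ and $|\log\alpha|\sim L$.

Fix $\tau\in\mathcal C_\alpha$ and $\epsilon\in(0,1)$, and let $k_1=\lfloor(\rho L)^\epsilon/\rho\rfloor$. For $k\le k_1$, Lemma 6.1 with $q=f_0$ gives
$$\mu\,\mathrm{ADD}_k(\tau)\ge|\log\alpha|-1.\tag{7.8}$$

For $\omega L\le k\le k_1$, we perturb $f_0$ toward $f_1$. Fix a large $a$, and put
$$g=\min(\Lambda,a)-\mathsf E_\infty\min(\Lambda,a),\quad v=\mathsf E_\infty g^2,\quad\beta=\mathsf E_1g,\quad\theta=\frac{\beta L}{vIk}.$$
Then $\theta\to0$ uniformly. Since $g$ is bounded and $\mathsf E_\infty e^Z<1$, the density $q=(1+\theta g)f_0$ eventually lies in $\mathcal Q$. Moreover,
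$$D(f_0\|q)=(1+o(1))\theta^2v/2,\qquad D(f_1\|q)=I-(1+o(1))\theta\beta.$$
Lemma 6.1 now reads
$$\mu\,\mathrm{ADD}_k(\tau)\ge|\log\alpha|-1+(1+o(1))\theta\beta\,\mathrm{ADD}_k(\tau)-(1+o(1))k\theta^2v/2.$$
By (7.8), $\mathrm{ADD}_k(\tau)\ge(1-o(1))L/I$. Substituting this on the right gives
$$\mu\,\mathrm{ADD}_k(\tau)\ge|\log\alpha|-1+(1-o(1))\frac{\beta^2L^2}{2vI^2k}.\tag{7.9}$$

Given $\nu>k_1$, the variable $\nu-k_1$ is again geometric. The time $(\tau-k_1)^+$ is a randomized rule for the shifted observations, with false alarm probability at most $\alpha(1-\rho)^{-k_1}=\alpha(1+o(1))$. By Lemma 7.3,
$$\mu\sum_{k>k_1}\pi_k\mathrm{ADD}_k(\tau)\ge(1-\rho)^{k_1}(L+C_0-o(1)).\tag{7.10}$$

We combine (7.8)–(7.10), using $|\log\alpha|=L-|\log\rho|$ and $\pi_k\sim\rho$ for $k\le k_1$:
$$\mu\,\mathrm{ADD}(\tau)\ge L+C_0+(1-o(1))\frac{\beta^2\rho L^2}{2vI^2}\log\frac{k_1}{\omega L}-O\big((\rho L)^\epsilon|\log\rho|\big)-o(1).$$
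The $O$-term is $o(1)$ if $L\le\rho^{-2/3}$, and it is $o(\Delta)$ otherwise. Also $\log(k_1/(\omega L))\sim(1-\epsilon)\log(1/(\rho L))$. Now let $\epsilon\to0$ and $a\to\infty$, so that $\beta^2/v\to\chi^2$. This proves (2).

**Part (3).** If $\Delta\to0$, then $\rho L^2\to0$, so $\log(1/(\rho L))$ eventually lies between $\frac12|\log\rho|$ and $|\log\rho|$. Hence $\Delta\to0$ if and only if $\rho L^2|\log\rho|\to0$. Since $\rho|\log\rho|^3\to0$, this is the stated condition. Apply (1) and (2). □

The proof does not use $\tau_G$, which is the most expensive component. Under (7.1), it may be omitted.

## 8. PERFORMANCE FOR GAUSSIAN RANDOM VECTORS

Let $\Sigma=\mathrm{diag}(1,s)$, $f_0=\mathcal N(0,\Sigma)$ and $f_1=\mathcal N((1,s)^\top,\Sigma)$. Then $U(x)=x_1+x_2/s-1$, and
$$\mathbb D_F=1,\quad I=\frac{1+s}2,\quad\chi^2=e^{1+s}-1,\quad\log\mathsf E_\infty e^{\lambda U}=-\lambda+\frac{\lambda^2(1+s)}{2s}.$$
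Every pair $(\lambda,c)$ satisfying (3.2) has $\lambda\mathbb D_F+c\le2s/(1+s)$. The denominator in (3.1) is therefore smaller than $I$ by a factor of at least $(1+s)^2/(4s)$. This factor exceeds 25 at $s=0.01$ and is unbounded as $s\to0$.

Now take $c=0$ and any fixed $0<\lambda<2s/(1+s)$. All model assumptions of Theorems 6.3 and 7.4 hold. For example, if $\alpha=\rho^a$ with $a>0$, then as $\rho\to0$,
$$\mathrm{ADD}(\tau^*)=V_{\rm or}(\alpha)+o(1)=\frac{L+C_0}{I}+o(1).$$
The choice of multiplier affects only the vanishing term.

## 9. CONCLUSION

We showed that the stream's own past can normalize the likelihood ratio without weakening the false alarm guarantee of the score-based Shiryaev algorithm. The resulting rule is first-order optimal among rules with that guarantee, for fixed and for vanishing $\rho$. For rare changes, its distance from the exact Bayes optimum has a sharp constant, and we identified exactly when this distance vanishes.

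The delay results assume that $r$ is exactly proportional to the likelihood ratio, whereas the false alarm bound does not. The lower bounds on $V_{\rm cal}$ concern the class $\mathcal C_\alpha$. They do not apply to procedures that learn more about $f_0$ by integration or simulation.
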